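# AN ELEMENTARY PROOF OF THE SECOND-ORDER CHARACTERIZATION OF FULL STABILITY UNDER POLYHEDRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite-dimensional parametric programs with $\mathcal C^2$ data and polyhedral constraints on function values. Mordukhovich, Rockafellar, and Sarabi showed that, under the polyhedral constraint qualification, a stationary point of such a program is a fully stable local minimizer exactly when a strong second-order condition holds. We give a short proof that uses only smooth calculus and basic facts on linear inequalities. If the active normals of the polyhedron are linearly dependent, the second-order condition must be formed from a representation of the multiplier with maximal support, and an example shows that necessity can otherwise fail. Under the same assumptions, the proof also yields the known equivalences with uniform second-order growth and, at local minimizers, with strong regularity of the KKT system.

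**Key words.** parametric optimization, polyhedral constraints, full stability, tilt stability, strong second-order condition, nondegeneracy, strong regularity

**AMS subject classifications.** 90C31, 90C30, 49K40

## 1. Introduction

A local minimizer is *fully stable*, in the sense of Levy, Poliquin, and Rockafellar [13], if it persists as a locally unique minimizer and moves, together with the optimal value, in a Lipschitzian way when the data are perturbed and the cost is tilted by a linear function. Allowing tilts alone gives the earlier notion of *tilt stability* [19]. For *mathematical programs with polyhedral constraints* (MPPC) with $\mathcal C^2$ data, Mordukhovich, Rockafellar, and Sarabi [17, Theorem 6.6] characterized full stability under the *polyhedral constraint qualification* (PCQ) by the *polyhedral strong second-order optimality condition* (PSSOC). Our goal is an elementary proof of this theorem.

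The proof in [17] combines the coderivative criterion of [13], an exact second-order chain rule extending those of [16], and the description of generalized Hessians of polyhedral indicators from [5]. Mordukhovich and Sarabi [18] simplified the derivation of the chain rule and treated piecewise linear outer functions within the same scheme. More general problems have been handled by second-order subdifferentials [15], strict graphical derivatives and variational sufficiency [1, 2], and SC derivatives and quadratic bundles [10]. For nonlinear programs, sufficiency is closely tied to Robinson's strong regularity theorem [20] and to the theory of uniform growth in [3, Chapter 5]. Necessity under tilts alone was obtained in [16, Theorem 5.2], and weaker constraint qualifications were studied in [4, 9], all by generalized differentiation.

The proof below uses no generalized derivatives, prox-regularity, maximal monotonicity, or implicit function theorem for generalized equations. A change of variables turns the feasible set into a fixed polyhedral cone. Sufficiency then reduces to minimizing a strongly convex function over one face of this cone. Necessity comes from a single inequality for the optimality gap, used twice. It first produces a small tilt whose minimizer lies off all the constraints that have no positive multiplier, and it then bounds the Hessian at that minimizer from below. This avoids the usual preliminary step of showing that all nearby stationary points of a tilt-stable problem are minimizers.

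The individual ingredients have a history. The change of variables is due to Robinson [21, 23]. Reduction to the critical cone goes back to [22], and its use for growth estimates appears in [7, 14]. The gap inequality is the descent estimate for a function with Lipschitz gradient. It is a relative of [13, Lemma 5.2], and the uniform growth that it implies is known from [3, 6]. The choice of tilt uses the penalization behind Ekeland's principle [8]. What we contribute is the way these are combined, chiefly in the proof of necessity. Each of them is proved here in the form needed.

Section 2 introduces the problem and the conditions involved, and section 3 carries out the reduction to a cone. Section 4 proves the characterization. Section 5, which the main proof does not need, deduces the relationships with uniform growth and strong regularity.

We write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin and $A^*$ for the transpose of $A$. Besides smooth calculus, including the inverse function theorem, we use two classical facts about a cone $\{u\mid\langle c_j,u\rangle\le0,\ j=1,\dots,k\}$. It is generated by finitely many vectors (Minkowski), and every vector having nonpositive inner product with all of its elements is a nonnegative combination of the $c_j$ (Farkas).

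## 2. Stability notions and second-order conditions

Consider the problems
$$\mathcal P(w,v):\qquad\text{minimize }\ \varphi_0(x,w)-\langle v,x\rangle\ \text{ subject to }\ \Phi(x,w)\in Z,$$
where $Z:=\{z\in\mathbb R^m\mid\langle a_j,z\rangle\le b_j,\ j=1,\dots,l\}$. The function $\varphi_0\colon\mathbb R^n\times\mathbb R^d\to\mathbb R$ and the mapping $\Phi\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ are $\mathcal C^2$ around a point $(\bar x,\bar w)$ with $\bar z:=\Phi(\bar x,\bar w)\in Z$. Let $m_\nu(w,v)$ and $M_\nu(w,v)$ be the optimal value and the solution set of $\mathcal P(w,v)$ under the additional constraint $\|x-\bar x\|\le\nu$.

**Definition 2.1** (full and tilt stability). The point $\bar x$ is a *fully stable* local minimizer of $\mathcal P(\bar w,\bar v)$ if, for some $\nu>0$, we have $M_\nu(\bar w,\bar v)=\{\bar x\}$ and both $M_\nu$ and $m_\nu$ are single-valued and Lipschitz continuous around $(\bar w,\bar v)$. It is *tilt-stable* if, for some $\nu>0$, we have $M_\nu(\bar w,\bar v)=\{\bar x\}$ and $M_\nu(\bar w,\cdot)$ is single-valued and Lipschitz continuous around $\bar v$.

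For $z\in Z$, the normal cone $N_Z(z)$ consists of the nonnegative combinations of the vectors $a_j$ active at $z$. It is empty for $z\notin Z$. With $L(x,w,\lambda):=\varphi_0(x,w)+\langle\lambda,\Phi(x,w)\rangle$, the *KKT system* of $\mathcal P(w,v)$ is
$$\nabla_xL(x,w,\lambda)=v,\qquad\lambda\in N_Z(\Phi(x,w)),\tag{2.1}$$
and $x$ is *stationary* if (2.1) holds for some $\lambda$. As in [17], we assume throughout that $\bar x$ is stationary for $\mathcal P(\bar w,\bar v)$, with a multiplier $\bar\lambda$. Put
$$I:=\{j\mid\langle a_j,\bar z\rangle=b_j\},\qquad N:=\operatorname{span}\{a_j\mid j\in I\},$$
$$A:=\nabla_x\Phi(\bar x,\bar w),\qquad H:=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda).$$

**Definition 2.2** (PCQ). The *polyhedral constraint qualification* holds at $(\bar x,\bar w)$ if $N\cap\ker A^*=\{0\}$.

Under PCQ the multiplier $\bar\lambda$ is unique, since $A^*$ is injective on $N$. Its *representations*, that is, the vectors $\mu\in\mathbb R^I_+$ with $\bar\lambda=\sum_{j\in I}\mu_ja_j$, need not be unique. For each of them set
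$$I_1(\mu):=\{j\in I\mid\mu_j>0\},\qquad S(\mu):=\{u\in\mathbb R^n\mid\langle a_j,Au\rangle=0\ \text{ for }j\in I_1(\mu)\}.$$
Call $\mu$ *maximal* if $I_1(\mu)$ contains the support of every representation. Averaging finitely many representations produces a maximal one. All maximal representations give the same subspace $S(\mu)$, which is the smallest of these subspaces.

**Definition 2.3** (PSSOC). We say that *PSSOC holds for* $\mu$ if $\langle u,Hu\rangle>0$ whenever $0\ne u\in S(\mu)$.

The choice of $\mu$ is left open in [17]. There is no choice to make when the active $a_j$ are linearly independent. In general, sufficiency holds for every $\mu$, while necessity requires the maximal choice; see Example 4.3. The enlarged index sets in [18, section 2] serve the same purpose.

## 3. Reduction to a fixed polyhedral cone

In this section PCQ is assumed. After translating the variables and subtracting an affine function from $\varphi_0$, we may suppose in all the proofs that
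$$\bar x=0,\qquad\bar w=0,\qquad\bar v=0,\qquad\varphi_0(0,0)=0.$$
Write $p:=(w,v)$ and
$$c_j:=A^*a_j,\qquad D:=\{u\in\mathbb R^n\mid\langle c_j,u\rangle\le0\ \text{ for }j\in I\},\qquad g:=-A^*\bar\lambda.$$

**Lemma 3.1** (straightening the constraints). *There is a $\mathcal C^2$ diffeomorphism $(u,w)\mapsto(\xi(u,w),w)$ between neighborhoods of the origin, with $\xi(0,0)=0$ and $\nabla_u\xi(0,0)=\mathrm{Id}$, such that $\Phi(\xi(u,w),w)\in Z$ if and only if $u\in D$. The transformed cost*
$$F(u,p):=\varphi_0(\xi(u,w),w)-\langle v,\xi(u,w)\rangle$$
*is $\mathcal C^2$ near the origin, with $F(0,0)=0$, $\nabla_uF(0,0)=g$, and $\nabla^2_{uu}F(0,0)=H$.*

*Proof.* By PCQ there is a matrix $B$ with $B^*A^*a=a$ for all $a\in N$. The mapping
$$\Psi(x,w):=x+B\big[\Phi(x,w)-\bar z-Ax\big]$$
satisfies $\Psi(0,0)=0$, $\nabla_x\Psi(0,0)=\mathrm{Id}$, and $\langle A^*a,\Psi(x,w)\rangle=\langle a,\Phi(x,w)-\bar z\rangle$ for $a\in N$. Inverting $(x,w)\mapsto(\Psi(x,w),w)$ near the origin gives $\xi$ with
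$$\langle a,\Phi(\xi(u,w),w)-\bar z\rangle=\langle A^*a,u\rangle\quad\text{for all }a\in N.\tag{3.1}$$
Taking $a=a_j$ for $j\in I$ proves the claim on feasibility, since the other constraints remain slack nearby. Taking $a=\bar\lambda$ gives
$$F(u,0)=L(\xi(u,0),0,\bar\lambda)-\langle\bar\lambda,\bar z\rangle+\langle g,u\rangle.$$
Since $\nabla_xL(0,0,\bar\lambda)=0$ and $\nabla_u\xi(0,0)=\mathrm{Id}$, the first term on the right has gradient $0$ and Hessian $H$ at $u=0$. ∎

For every representation $\mu$ we have $g=-\sum_j\mu_jc_j$. Hence $\langle g,u\rangle\ge0$ on $D$, and the *critical cone* satisfies
$$C:=\{u\in D\mid\langle g,u\rangle\le0\}=\{u\in D\mid\langle g,u\rangle=0\}=D\cap S(\mu).$$
The two parts of the next lemma are special cases of Hoffman's bound [12] and of Goldman–Tucker strict complementarity [11].

**Lemma 3.2** (properties of the critical cone).

(i) *There is $\gamma>0$ such that every $u\in D$ admits $\hat u\in C$ with $\gamma\|u-\hat u\|\le\langle g,u\rangle$.*

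(ii) *If $\mu$ is maximal, there is $h\in C$ with $\langle c_j,h\rangle<0$ for all $j\in I\setminus I_1(\mu)$.*

*Proof.* For (i), let the unit vectors $q_1,\dots,q_k$ generate $D$. Let $\gamma$ be the least positive number among the $\langle g,q_i\rangle$, or $1$ if there is none. Write $u=\sum_it_iq_i$ with $t_i\ge0$, and obtain $\hat u$ by keeping only the terms with $\langle g,q_i\rangle=0$.

For (ii), it suffices to find for each $k\in I\setminus I_1(\mu)$ a vector of $C$ not orthogonal to $c_k$, and then to add these vectors. If there is none, the Farkas lemma gives $-c_k=\sum_j\alpha_jc_j+\beta g$ with $\alpha_j,\beta\ge0$. By PCQ this implies $\beta\bar\lambda=a_k+\sum_j\alpha_ja_j$. Adding $\bar\lambda=\sum_j\mu_ja_j$ and dividing by $1+\beta$ yields a representation whose support contains $k$, contrary to maximality. ∎

## 4. Characterization of full stability

We can now prove [17, Theorem 6.6]. The dependence of the data on $w$ is arbitrary and may be trivial, so the proof of necessity has only tilts at its disposal.

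**Theorem 4.1** (full stability via PSSOC under PCQ). *Let $\varphi_0$ and $\Phi$ be $\mathcal C^2$ around $(\bar x,\bar w)$, let $\bar x$ be stationary for $\mathcal P(\bar w,\bar v)$ with multiplier $\bar\lambda$, and let PCQ hold at $(\bar x,\bar w)$.*

(i) *If $\bar x$ is a fully stable, or merely tilt-stable, local minimizer of $\mathcal P(\bar w,\bar v)$, then PSSOC holds for the maximal representations of $\bar\lambda$.*

(ii) *If PSSOC holds for some representation of $\bar\lambda$, then $\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$.*

*Proof.* To verify (i), let $\mu$ be maximal, fix $w=0$, and drop $w$ from the notation. Suppose that $M:=M_\nu$ is single-valued and Lipschitz continuous with constant $\kappa>0$ on a small closed ball $V$ about $0$, with $M(0)=0$. For $v\in V$ and feasible $x\in\mathbb B_\nu$, consider the gap
$$G(x,v):=\varphi_0(x)-\langle v,x\rangle-m_\nu(v)\ge0.$$
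It is continuous in $v$, because $m_\nu(v)=\varphi_0(M(v))-\langle v,M(v)\rangle$.

*Step 1: the gap inequality.* For $v,v'\in V$, the point $M(v')$ competes in the problem with tilt $v$, so $m_\nu(v')\ge m_\nu(v)-\langle v'-v,M(v')\rangle$. Therefore
$$G(x,v)-G(x,v')\ge\langle v'-v,x-M(v')\rangle\ge\langle v'-v,x-M(v)\rangle-\kappa\|v'-v\|^2.$$
For $(x,v)$ near the origin with $x$ feasible, the vector $v':=v+(x-M(v))/(2\kappa)$ belongs to $V$, and with this choice
$$G(x,v)-G(x,v')\ge\frac1{4\kappa}\|x-M(v)\|^2.\tag{4.1}$$

*Step 2: the choice of tilt.* Take $h$ from Lemma 3.2(ii). For small $t>0$ the point $y_t:=\xi(th)$ is feasible, and $G(y_t,0)=F(th,0)=O(t^2)$ because $\langle g,h\rangle=0$. Let $v_t$ minimize
$$G(y_t,v)+t^{3/2}\|v\|\quad\text{over }v\in V.$$
Comparison with $v=0$ gives $t^{3/2}\|v_t\|\le G(y_t,0)=O(t^2)$, so $v_t\to0$ as $t\downarrow0$. Comparison with the vector $v_t'$ that Step 1 associates with $(y_t,v_t)$ gives
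$$\frac1{4\kappa}\|y_t-M(v_t)\|^2\le G(y_t,v_t)-G(y_t,v_t')\le t^{3/2}\|v_t'-v_t\|=\frac{t^{3/2}}{2\kappa}\|y_t-M(v_t)\|.$$
Thus $\|y_t-M(v_t)\|\le2t^{3/2}$. Since $\xi^{-1}$ is locally Lipschitz, $M(v_t)=\xi(u_t)$ with $u_t\in D$ and $u_t=th+O(t^{3/2})$. Hence for all small $t$,
$$\langle c_j,u_t\rangle<0\quad\text{for all }j\in I\setminus I_1(\mu).\tag{4.2}$$

*Step 3: the Hessian bound.* Fix $e\in S(\mu)$ and a small $t$. We have $\langle c_j,e\rangle=0$ for $j\in I_1(\mu)$, so (4.2) shows that $u_t+se\in D$ whenever $|s|$ is small. Apply (4.1) with $x=\xi(u_t+se)$ and $v=v_t$, and use $G(x,v')\ge0$, to get
$$F(u_t+se,v_t)-F(u_t,v_t)\ge\frac1{4\kappa}\|\xi(u_t+se)-\xi(u_t)\|^2.$$
Add these inequalities for $s$ and $-s$, divide by $s^2$, and let $s\to0$. The result is
$$\langle e,\nabla^2_{uu}F(u_t,v_t)e\rangle\ge\frac1{2\kappa}\|\nabla\xi(u_t)e\|^2.$$
Letting $t\downarrow0$ gives $\langle e,He\rangle\ge\|e\|^2/(2\kappa)$, which proves (i).

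To verify (ii), restore $w$ and let PSSOC hold for $\mu$. Take $\gamma$ from Lemma 3.2(i). By Lemma 3.1 there are $\rho,\sigma,\ell>0$ such that, for $\|u\|,\|p\|\le\rho$, the gradient $\nabla_uF$ is $\ell$-Lipschitz in $p$ and
$$\|\nabla_uF(u,p)-g\|\le\frac\gamma2,\qquad\langle e,\nabla^2_{uu}F(u,p)e\rangle\ge\sigma\|e\|^2\quad\text{for }e\in S(\mu).$$

*Step 4: minimization over the critical cone.* Since $C\subset S(\mu)$, the function $F(\cdot,p)$ is strongly convex with modulus $\sigma$ on the compact convex set $C\cap\mathbb B_\rho$. Its unique minimizer $u_p$ there is characterized by
$$\langle\nabla_uF(u_p,p),u-u_p\rangle\ge0\quad\text{for all }u\in C\cap\mathbb B_\rho.\tag{4.3}$$
As $g$ is orthogonal to $C$, we have $u_0=0$. Strong convexity and (4.3) at $p$ and $p'$ give
$$\begin{aligned}\sigma\|u_p-u_{p'}\|^2&\le\langle\nabla_uF(u_p,p')-\nabla_uF(u_{p'},p'),u_p-u_{p'}\rangle\\&\le\langle\nabla_uF(u_p,p')-\nabla_uF(u_p,p),u_p-u_{p'}\rangle\le\ell\|p-p'\|\,\|u_p-u_{p'}\|.\end{aligned}$$
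So $u_p$ is Lipschitz continuous in $p$.

*Step 5: the remaining feasible points.* Let $u\in D\cap\mathbb B_r$ with $r:=\rho/(1+\|g\|/\gamma)$. The point $\hat u$ from Lemma 3.2(i) lies in $C\cap\mathbb B_\rho$, and for every $y\in\mathbb B_\rho$,
$$\langle\nabla_uF(y,p),u-\hat u\rangle\ge\langle g,u\rangle-\frac\gamma2\|u-\hat u\|\ge\frac\gamma2\|u-\hat u\|.\tag{4.4}$$
The mean value theorem on $[\hat u,u]$, followed by strong convexity and (4.3), yields
$$F(u,p)\ge F(u_p,p)+\frac\gamma2\|u-\hat u\|+\frac\sigma2\|\hat u-u_p\|^2.\tag{4.5}$$
In particular, $F(u,p)>F(u_p,p)$ unless $u=u_p$.

Choose $\nu>0$ so that, for $w$ near $0$, every feasible $x\in\mathbb B_\nu$ equals $\xi(u,w)$ for some $u\in D\cap\mathbb B_r$. The feasible point $x_p:=\xi(u_p,w)$ lies in $\mathbb B_\nu$ for $p$ near $0$. Hence $M_\nu(p)=\{x_p\}$ and $m_\nu(p)=F(u_p,p)$. Both are Lipschitz continuous and $x_0=0$, which proves (ii). ∎

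The characterization of tilt stability and the case of nonlinear programming [17, Corollaries 6.7 and 6.8] follow at once.

**Corollary 4.2** (tilt stability and nonlinear programs). *Under the assumptions of Theorem 4.1, tilt stability and full stability of $\bar x$ are equivalent. If $Z=\mathbb R^s_-\times\{0\}^{m-s}$ and $\Phi=(\varphi_1,\dots,\varphi_m)$, then PCQ means linear independence of the active gradients $\nabla_x\varphi_i(\bar x,\bar w)$. In this case both properties hold if and only if $H$ is positive-definite on*
$$\{u\mid\langle\nabla_x\varphi_i(\bar x,\bar w),u\rangle=0\ \text{ whenever }i>s\text{ or }\bar\lambda_i>0\}.$$

*Proof.* The first claim combines (i) and (ii). For the second, write each equation as two opposite inequalities. Both belong to the maximal support, since their coefficients can be increased by the same amount. The coefficient of an active inequality $z_i\le0$ with $i\le s$ must equal $\bar\lambda_i$. ∎

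The next example shows that assertion (i) can fail for other representations, even when no inequality describing $Z$ is redundant.

*Example* 4.3 (a nonmaximal representation). In $\mathbb R^3$ take $\Phi(x)=x$, $\varphi_0(x)=2x_3-x_2^2$, and $\bar x=\bar v=0$. Let $Z$ be given by $a_{1,2}=(\pm1,0,-1)$, $a_{3,4}=(0,\pm1,-1)$, and $b_j=0$. Then PCQ holds and $\bar\lambda=(0,0,-2)$. For $\mu=(\frac12,\frac12,\frac12,\frac12)$ we have $S(\mu)=\{0\}$, so $\bar x$ is fully stable. For the representation $\mu=(1,1,0,0)$, the subspace $S(\mu)$ is the $x_2$-axis, on which $H$ is negative-definite.

## 5. Uniform growth and strong regularity

The same estimates give the equivalences of [17, Theorems 6.5 and 6.10].

The *uniform second-order growth condition* holds if there are $\eta>0$ and a neighborhood $U$ of $\bar x$ with the following property. For every $(w,v)$ near $(\bar w,\bar v)$, the problem $\mathcal P(w,v)$ has a stationary point $x_{wv}\in U$ such that
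$$\varphi_0(x,w)\ge\varphi_0(x_{wv},w)+\langle v,x-x_{wv}\rangle+\eta\|x-x_{wv}\|^2\quad\text{for all feasible }x\in U.\tag{5.1}$$
As in [6], we include the requirement $x_{\bar w\bar v}=\bar x$. The KKT system is *strongly regular* if (2.1) has, for $(w,v)$ near $(\bar w,\bar v)$, exactly one solution in a fixed neighborhood of $(\bar x,\bar\lambda)$, and this solution is Lipschitz continuous in $(w,v)$.

**Theorem 5.1** (equivalent forms of full stability). *Let $\varphi_0$ and $\Phi$ be $\mathcal C^2$ around $(\bar x,\bar w)$, and let $\bar x$ be stationary for $\mathcal P(\bar w,\bar v)$ with multiplier $\bar\lambda$. Then strong regularity of the KKT system implies PCQ. Under PCQ the following are equivalent:*

(a) *$\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$.*

(b) *The uniform second-order growth condition holds.*

(c) *$\bar x$ is a local minimizer of $\mathcal P(\bar w,\bar v)$ and the KKT system is strongly regular.*

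*Proof.* Let $\zeta\in N\cap\ker A^*$ and $\lambda:=\bar\lambda+\varepsilon\sum_{j\in I}a_j$ with $\varepsilon>0$ small. For all small $|s|$, the pair $(\bar x,\lambda+s\zeta)$ solves (2.1) with $w=\bar w$ and $v=\nabla_xL(\bar x,\bar w,\lambda)$. Strong regularity thus forces $\zeta=0$, which is PCQ.

Now assume PCQ. We begin with two observations, valid near the origin. First, differentiating (3.1) gives $(\nabla_u\xi)^*(\nabla_x\Phi)^*a_j=c_j$ for $j\in I$, and the same indices are active at $x=\xi(u,w)$ and at $u$. By the Farkas lemma, $x$ is therefore stationary for $\mathcal P(w,v)$ if and only if
$$u\in D\quad\text{and}\quad\langle\nabla_uF(u,p),u'-u\rangle\ge0\quad\text{for all }u'\in D.\tag{5.2}$$
In particular, nearby local minimizers are stationary. Second, every multiplier lies in $N$, and the restriction $T$ of $\nabla_x\Phi(x,w)^*$ to $N$ remains injective. Hence the multiplier at a stationary point is unique and is given by the $\mathcal C^1$ formula
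$$\lambda=(T^*T)^{-1}T^*\big(v-\nabla_x\varphi_0(x,w)\big).\tag{5.3}$$

Suppose that (a) holds. By Theorem 4.1(i), Steps 4 and 5 apply. Since $\|u-\hat u\|\le2\rho$, the last two terms in (4.5) dominate a fixed positive multiple of $\|u-u_p\|^2$. As $\xi$ is Lipschitz continuous, (b) follows with $x_{wv}=x_p$. Next let $u$ satisfy (5.2), with $(u,p)$ near the origin. Taking $u'=\hat u$ and using (4.4) with $y=u$ gives $u=\hat u\in C$, and then $u=u_p$ by (4.3). So $x_p$ is the only nearby stationary point, and (5.3) yields (c).

By Corollary 4.2, it remains to deduce tilt stability from each of (b) and (c). Fix $w=0$. Under (b), adding two instances of (5.1) gives $2\eta\|x_{0v}-x_{0v'}\|\le\|v-v'\|$. Hence $M_\nu(0,v)=\{x_{0v}\}$ for small $v$ whenever $\mathbb B_\nu\subset U$.

Under (c), formula (5.3) shows that for small $v$ there is exactly one stationary point $x(v)$ in a fixed neighborhood of $0$, and it is Lipschitz continuous in $v$. Take $\nu$ so small that $\mathbb B_{2\nu}$ lies in this neighborhood and $0\in M_{2\nu}(0,0)$. Every point of $M_\nu(0,0)$ is then a local minimizer, hence stationary, so $M_\nu(0,0)=\{0\}$. By compactness, $M_\nu(0,v)$ is nonempty and interior to $\mathbb B_\nu$ for small $v$. It thus consists of stationary points and equals $\{x(v)\}$. ∎

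*Remark* 5.2 (scope). Polyhedrality enters through Lemmas 3.1 and 3.2 and the feasibility of $u_t+se$ in Step 3, whereas the gap inequality (4.1) does not use it. We have not treated the separate results of [17, sections 5 and 7] on general composite models and extended nonlinear programs.
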